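# Byzantine-Resilient Social Learning in Networks of Bounded Degree

Claude

*Autonomous unpublished manuscript*

***Abstract*—Social learning has been proposed as a defence for sensor networks, because it can leave many nodes holding a good estimate without a trusted fusion center. This article studies how many corrupted nodes such a system can withstand when each node has a bounded number of links. We consider $N$ Bayesian agents who decide once, in sequence, on a binary state. Their signals are conditionally i.i.d. with bounded likelihood ratios, and an isolated agent's decision is informative. We construct fixed networks of bounded degree in which all but a prescribed fraction $\alpha$ of the agents err with probability at most $\varepsilon$. An omniscient adversary must corrupt on the order of $N/\log\log(1/\varepsilon)$ nodes to take this guarantee from a constant fraction of them. For large $N$ this holds down to any error exponent below that of a fusion center that hears $\alpha N$ isolated agents. Conversely, the same order of corruption defeats every bounded-degree scheme, Bayesian or not, whose rules are monotone or whose network is layered.**

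## I. Introduction

Sensing systems, online platforms and groups of autonomous machines all need to turn many weak observations into reliable decisions. The classical solution sends every observation to a fusion center, whose error probability decays exponentially with the number of sensors. This requires one node to listen to everybody, and it fails completely if that node is captured.

Rosas, Hsiao and Chen [1] proposed Bayesian social learning as an alternative architecture. Each node takes the decision that is best for itself, given its own signal and some earlier decisions. They pointed out that an information cascade copies one estimate to many nodes, and so removes the single point of failure. They also noted that an adversary who knows the topology can turn cascades against the network, and they explored this tension by simulation. It is natural to ask how far accuracy, sparse connectivity and resistance to corruption can be obtained together.

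The difficulty is that a designer of social learning chooses only the links. The agents are selfish and unaware of the attack, and their rules depend on ratios of very small probabilities in a graph with many cycles. Fault-tolerant protocols therefore cannot simply be installed.

This article shows that, under bounded beliefs, suitable bounded-degree networks of such agents tolerate a number of corrupted nodes of order

$$\frac{N}{\log\log(1/\varepsilon)}$$

at error probability $\varepsilon$. In particular, they can approach the error exponent of a fusion center while tolerating on the order of $N/\log N$ corrupted nodes. This order is optimal among bounded-degree schemes with monotone rules, and also among those with arbitrary rules on layered networks. Within these classes, selfishness and ignorance of the attack cost only a constant factor. We do not prove a converse for schemes that are neither monotone nor layered.

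The article is organized as follows. Section II reviews earlier work, and Section III gives the model and the main results. Section IV introduces a majority circuit that limits the spread of corruption, and Section V shows that rational agents implement it. Section VI proves the converses and Section VII concludes. The longer proofs are in the appendices.

## II. Social learning under sparse connectivity and attacks

Section II-A discusses accuracy, Section II-B discusses corruption, and Section II-C identifies the ideas borrowed from other fields.

### A. Accuracy in sparse networks

With bounded beliefs, agents who see all earlier decisions may settle on the wrong action [2], [3]. Restricting what some agents see can prevent this [4], [5], even on deterministic networks [6], [7].

Exponentially small error is attainable on trees of bounded height [8], but such trees have growing degrees. Kanoria and Montanari [9] proved that one-bit messages on regular trees of bounded degree give only subexponential decay, and they raised the question for graphs with cycles. Rates for Bayesian agents on such trees are given in [10].

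### B. Corrupted agents

Most work on detection with Byzantine data trusts the fusion center [11]. Social learning was studied as a way of dropping that assumption in [1], [12], [13], and randomly placed fake agents were analysed in [14].

For agents arriving in random order, Arieli, Sandomirskiy and Smorodinsky [15] constructed networks that keep learning after the adversarial removal of many agents. Guo, Xiong and Gao [16] bounded the effect of adversarial changes to such networks. These results concern the removal or addition of nodes and links. Here the corrupted nodes stay in place and lie, and the degree remains bounded as the error vanishes.

### C. Borrowed ideas

Giving up a few honest nodes for each faulty one is the principle of almost-everywhere agreement [17], [18], where obedient nodes communicate over many rounds. Random majority formulas are due to Valiant [19], and sharing their gates through random wiring is due to Hoory, Magen and Pitassi [20]. Bayesian agents have been used as logic gates in hardness proofs [21]. Appendix B adapts the decomposition behind Haagerup's inequality [22], and Appendix C uses the standard existence argument for samplers [23].

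## III. Resilient data aggregation

Section III-A states the assumptions, Section III-B defines resilience, and Section III-C presents the results.

### A. Preliminaries and basic assumptions

The state is $W\in\{0,1\}$, and $\mathbb P_w$ denotes probability given $W=w$. Agents $1,\dots,N$ receive signals $S_v$ that are conditionally i.i.d. with law $\mu_w$. Throughout we assume *bounded beliefs*: the log-likelihood ratio $\Lambda_S=\log(d\mu_1/d\mu_0)$ satisfies $|\Lambda_S|\le U<\infty$.

Agent $v$ observes the vector $\boldsymbol G_v$ of decisions of a fixed set of predecessors, and then chooses $X_v\in\{0,1\}$. A *scheme* is such a network together with deterministic rules $X_v=\pi_v(S_v,\boldsymbol G_v)$. The *Bayesian* rule is, as in [1],

$$X_v=1\iff \Lambda_S(S_v)+\Lambda_{\boldsymbol G_v}(\boldsymbol G_v)\ge\tau .\tag{1}$$

Here $\tau$ is fixed by the prior and the costs, and $\Lambda_{\boldsymbol G_v}$ is the log-likelihood ratio of $\boldsymbol G_v$ in the absence of attacks. On observations of probability zero the rule may be arbitrary.

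Put $b=U+|\tau|$. If $|\Lambda_{\boldsymbol G_v}|>b$, the agent follows the sign of $\Lambda_{\boldsymbol G_v}$ whatever her signal is. She is then in a *local information cascade*.

An agent who observes nobody decides 1 with probability $p_w=\mathbb P_w\{\Lambda_S\ge\tau\}$. Her decision is *informative* if $0<p_0<p_1<1$. In that case define $\theta\in(p_0,p_1)$ and $C>0$ by

$$C=\mathrm{KL}(\theta\|p_0)=\mathrm{KL}(\theta\|p_1),$$

where KL is the divergence between Bernoulli laws. Thus $C$ is the Chernoff information of the decision: a fusion center that hears $n$ isolated agents errs with probability $e^{-(C+o(1))n}$.

A scheme is *monotone* if each rule is a nondecreasing function of $\Lambda_S(S_v)$ and of the observed decisions. Weighted voting rules with nonnegative weights are examples. A network is *layered with span $s$* if the agents can be placed in numbered layers so that each observes only agents in the $s$ layers preceding her own.

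### B. Attack model

The adversary knows the scheme, the state and all the signals. It corrupts a set $B$ of agents, who may send arbitrary bits, including different bits to different observers. The other agents keep their rules.

With bounded degrees the adversary can always surround a few honest agents, so some losses must be allowed.

**Definition 1.** *A scheme is $(k,\varepsilon)$-resilient on a nonempty set $O$ of agents if every set $B$ can be assigned a set $L(B)$ of lost agents, with $O\cap B\subseteq L(B)\subseteq O$ and*

$$\frac{|L(B)|}{|O|}\le\frac{|B|}{k},$$

*such that for every $v\in O$ and $w\in\{0,1\}$,*

$$\mathbb P_w\{\text{some attack by some }B\text{ with }v\notin L(B)\text{ gives }X_v\ne w\}\le\varepsilon .\tag{2}$$

Since $L(\varnothing)=\varnothing$, every member of $O$ has error at most $\varepsilon$ when there is no attack. Each corrupted node removes this guarantee from at most a fraction $1/k$ of $O$.

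### C. Main results

**Theorem 1.** *Assume bounded beliefs and an informative isolated decision. Fix $\alpha\in(0,1)$ and $0<E<\alpha C$. There are positive constants $d,c,N_0$, depending only on the signal laws, $\tau$, $\alpha$ and $E$, with the following property. For all $N\ge N_0$ and $e^{-EN}\le\varepsilon\le e^{-3}$, some network of $N$ Bayesian agents is $(k,\varepsilon)$-resilient on a set of at least $(1-\alpha)N$ agents, with*

$$k=\frac{cN}{\log\log(1/\varepsilon)} .$$

*The network is layered with span 2, and each agent observes, and is observed by, at most $d$ others. If $\varepsilon\ge e^{-cN}$, its Bayesian rules are also monotone.*

*Proof:* See Section V. ■

**Theorem 2.** *Assume bounded beliefs. Consider any scheme, Bayesian or not, in which each agent observes at most $d$ others. Suppose that it is monotone, or that it is layered with span $s$. If it is $(k,\varepsilon)$-resilient on some set and $0<\varepsilon\le\varepsilon_0$, then*

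$$k\le\frac{c'N}{\log\log(1/\varepsilon)} .$$

*The positive constants $c'$ and $\varepsilon_0$ depend only on $d$, $U$ and, in the layered case, $s$.*

*Proof:* See Sections VI-A and VI-B. ■

The range of exponents in Theorem 1 can also be compared with a converse. Let $C^*$ be the supremum of the Chernoff information over all one-bit quantizations of a signal.

**Proposition 1.** *Assume bounded beliefs. If any scheme, of any degree, is $(k,\varepsilon)$-resilient on at least $(1-\alpha)N$ agents, then $\varepsilon\ge\exp(-\alpha C^*N-O(\sqrt N))$.*

*Proof:* See Section VI-C. ■

For binary signals $C=C^*$, so Theorem 1 covers every exponent below the largest possible one. For other signals, $C$ approaches $C^*$ when the costs are chosen to optimize $\tau$, because likelihood-ratio quantizers maximize the Chernoff information [24].

## IV. A majority circuit with unequal weights

This section describes the combinatorial object behind Theorem 1. Section IV-A defines it and Section IV-B states its properties.

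### A. Definitions

Let $\lambda=\sqrt2$. A *circuit of height $T$* has nodes at levels $0,\dots,T$. Nodes at levels 0 and 1 are *inputs*, and nodes at level $T$ are *top nodes*. A node $u$ at level $t\ge2$ is a *gate* with three distinct children. Its *primary* children $u_1,u_2$ are at level $t-2$, and its *secondary* child $u_3$ is at level $t-1$.

A node at level $t$ has *weight* $\omega(u)=\lambda^t$, and the weight of a set is the sum of the weights of its members. Hence

$$\omega(u_1)+\omega(u_2)=\omega(u),\qquad \omega(u_i)+\omega(u_3)=\tfrac{1+\sqrt2}{2}\,\omega(u)\quad(i=1,2).\tag{3}$$

The weight will be nearly proportional to the node's error exponent. By (3), the cheapest way for a majority gate to err is through its primary children, and each alternative costs about 20% more. This margin absorbs the correlations caused by shared children. It also means that slight damage to a secondary child does not propagate.

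A set $\mathcal E$ of nodes is *$B$-consistent* if every gate in $\mathcal E\setminus B$ has at least two children in $\mathcal E$. If the gates outside $B$ take majorities, then $B$ together with the nodes that err is $B$-consistent.

### B. Properties

**Proposition 2.** *There is an absolute constant $A$ such that, for every integer $T\ge2$ and real $M\ge A\lambda^T$, there is a circuit of height $T$ with the following properties. It has at most $AM$ nodes, at least $M/T$ top nodes, and at most three parents per node. Each node $v$, at level $h$, has a family $\mathcal F_v$ of at most $4^{1200\lambda^h}$ sets of inputs, each of size at most $1200\lambda^h$. Each set $B$ of nodes determines a set of* dead *nodes, containing $B$, such that:*

*(i) At most $A|B|$ top nodes are dead.*

*(ii) If $\mathcal E$ is $\varnothing$-consistent and $v\in\mathcal E$, then some $F\in\mathcal F_v$ satisfies $F\subseteq\mathcal E$ and $\omega(F)\ge0.999\lambda^h$.*

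*(iii) If $\mathcal E$ is $B$-consistent and $v\in\mathcal E$ is not dead, then some $F\in\mathcal F_v$ satisfies $F\subseteq\mathcal E$ and $\omega(F\setminus B)\ge0.009\lambda^h$.*

*Proof:* See Appendices A and B. ■

Property (ii) fixes the error exponents precisely enough to determine what Bayesian agents do. Properties (i) and (iii) say that each corrupted node kills boundedly many top nodes, whatever the height. Every other top node can err only if many honest inputs do.

## V. Information cascades as computing elements

This section proves Theorem 1. Section V-A shows that rational agents implement the circuit, Section V-B builds a resilient network, and Section V-C raises its error exponent. Table I lists the roles involved.

TABLE I: Roles of the agents

| Role | Observes | Bayesian behaviour |
|---|---|---|
| Sensor | Nobody | Follows her signal |
| Input | A group of sensors | Threshold test |
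| Gate | Three children | Majority, in a local cascade |
| Collector | One top node in each branch | Follows near-unanimity |
| Follower | One agent | Copies, in a local cascade |

### A. Rational agents follow the majority

Place an agent at each node of a circuit from Proposition 2, and fix a large integer $D$. Each input $u$ observes a group of $\lceil D\omega(u)\rceil\le2D$ sensors, and these groups are disjoint.

A group of size $g$ with a fraction $\bar y$ of ones has log-likelihood ratio $\chi g(\bar y-\theta)$, where $\chi=\log\frac{p_1(1-p_0)}{p_0(1-p_1)}>0$. By (1), an input satisfies

$$X_u=1\ \Rightarrow\ \bar y\ge\theta-\frac b{\chi D},\qquad X_u=0\ \Rightarrow\ \bar y\le\theta+\frac b{\chi D}.\tag{4}$$

Put $\beta=CD$. By (4) and Cramér's theorem, for large $D$ and both values of $w$,

$$e^{-1.01\beta\omega(u)}\le\mathbb P_w\{X_u\ne w\}\le e^{-0.99\beta\omega(u)}.\tag{5}$$

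The inputs are independent given $W$.

**Lemma 1.** *If $D$ is large enough, independently of $T$ and $M$, every gate follows the majority of her three children, whatever her signal is. Without attacks, a node at level $h$ errs with probability at most $q_h=e^{-0.98\beta\lambda^h}$ in each state.*

*Proof:* First let every gate compute the majority. Proposition 2(ii) and (5) show that a node $v$ at level $h$ satisfies

$$\mathbb P_w\{v\text{ errs}\}\le4^{1200\lambda^h}e^{-0.989\beta\lambda^h}\le q_h$$

for large $\beta$.

The inputs reached from a node $u$ along primary edges have total weight at most $\omega(u)$, by (3). If they all err, so does $u$. Therefore $\mathbb P_w\{u\text{ errs}\}\ge e^{-1.01\beta\omega(u)}$.

Now take a gate $v$ at level $h$, and a pattern of her children with majority $w$. Under $\mathbb P_{1-w}$ the pattern has probability at most $q_h$. Under $\mathbb P_w$ the unanimous pattern has probability at least $1-3q_0$. The pattern in which only $v_i$ dissents has probability at least

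$$\mathbb P_w\{v_i\text{ errs}\}-\mathbb P_w\{v\text{ errs}\}\ge e^{-0.72\beta\lambda^h}-q_h,$$

because $1.01/\lambda<0.72$. For large $\beta$, every such pattern thus favours $w$ by a likelihood ratio of at least $e^{0.26\beta}-1>e^b$. By induction on the level, the Bayesian rules coincide with the majority rules. ■

### B. A resilient network

Take

$$M=\frac{\alpha N}{3AD},$$

and let $T$ be the least integer with $\lambda^T\ge\log(1/\varepsilon)$. Then $2\le T\le4\log\log(1/\varepsilon)$. The condition $M\ge A\lambda^T$ holds when $\varepsilon\ge e^{-c_1N}$, where $c_1=\alpha/(5A^2D)$. We treat this range first.

The circuit and its sensors use at most $3ADM=\alpha N$ agents. The remaining agents form $O$. Divide them as evenly as possible into chains of followers, one chain behind each top node. By Lemma 1, for large $D$ each follower copies her predecessor. The scheme is monotone, has span 2, and has bounded degrees.

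Given $B$, let $B'$ consist of the corrupted circuit nodes and the inputs who observe a corrupted sensor. Then $|B'|\le|B|$. Let $L(B)$ be the union of the chains that contain a member of $B$ or follow a top node that is dead for $B'$. By Proposition 2(i),

$$\frac{|L(B)|}{|O|}\le(A+1)|B|\left(\frac TM+\frac1{|O|}\right)=O\!\left(\frac{|B|\,T}{N}\right).\tag{6}$$

Suppose that a follower outside $L(B)$ errs. Then her top node $v$ errs and is not dead. Inputs outside $B'$ decide exactly as they would without the attack. By Proposition 2(iii), some member of $\mathcal F_v$ therefore has a subset of weight at least $0.009\lambda^T$ whose members all err in the attack-free run.

This event does not depend on $B$. By (5), for large $D$ its probability is at most

$$8^{1200\lambda^T}e^{-0.0089\beta\lambda^T}\le e^{-\lambda^T}\le\varepsilon .$$

This proves Theorem 1 for $\varepsilon\ge e^{-c_1N}$.

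### C. Approaching the exponent of a fusion center

For $\varepsilon<e^{-c_1N}$ and large $N$, we have $\log\log(1/\varepsilon)\ge\frac12\log N$. It remains to achieve error $e^{-EN}$ with $k$ of order $N/\log N$.

Call $y\in\{0,1\}^n$ *$\gamma$-clear for 0* if its mean is at most $\theta-\gamma$, and *$\gamma$-clear for 1* if its mean is at least $\theta+\gamma$. For small $\gamma>0$, the Chernoff bound shows that the decisions of $n$ sensors are $\gamma$-clear for $W$ except with probability at most $e^{-nC(\gamma)}$, where

$$C(\gamma)=\min\{\mathrm{KL}(\theta-\gamma\|p_0),\,\mathrm{KL}(\theta+\gamma\|p_1)\}.$$

Since $C(\gamma)\to C$ as $\gamma\to0$, we can fix $\alpha'<\alpha$ and $\gamma$ with $\alpha'C(\gamma)>E$.

Take $n=\lceil\alpha'N\rceil$ sensors, put $M=n/(4AD)$, and let $T$ be the largest integer with $A\lambda^T\le M$. Use $K$ copies of the circuit, called *branches*. Groups within a branch are disjoint, so Lemma 1 applies to each branch. Different branches share sensors. For each top node of the circuit, a *collector* observes its $K$ copies.

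**Lemma 2.** *There are integers $r$ and $K$ such that, for every sufficiently large $D$ and then all large $n$, the groups can be chosen with the following properties.*

*(a) If the sensors' decisions are $\gamma$-clear for $w$, then in fewer than $r$ branches do the inputs deciding $1-w$ in the attack-free run have total weight at least $0.009\lambda^T$.*

*(b) A collector who sees fewer than $r$ decisions different from $w$ decides $w$.*

*Proof:* See Appendix C. ■

The sensors, branches and collectors number at most $n+(K+1)n/(4D)$, which is at most $\alpha N$ for large $D$ and $N$. Arrange the other agents in chains behind the collectors, as evenly as possible, and let them form $O$.

Given $B$, define $B'$ separately in each branch. Declare a chain lost if it or its collector contains a corrupted agent, or if the collector observes a dead node. At most $(KA+1)|B|$ chains are lost, so the estimate $O(|B|T/N)$ in (6) holds again, now with $T=O(\log N)$.

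Suppose that the sensors' attack-free decisions are $\gamma$-clear for $W$. By Lemma 2(a) and Proposition 2(iii), the collector of a chain that is not lost sees fewer than $r$ errors. By Lemma 2(b) she is right. In particular, collectors have exponentially small error without attacks, so their followers copy them.

The probability in (2) is therefore at most $e^{-nC(\gamma)}\le e^{-EN}$. The span is 2 and the degrees are at most $\max\{2D,K\}$. This completes the proof of Theorem 1. ■

## VI. Limits of resilience

Sections VI-A and VI-B prove the two cases of Theorem 2, and Section VI-C proves Proposition 1. Write $z=\log(1/\varepsilon)$, which is large when $\varepsilon_0$ is small. In both attacks the corrupted nodes always send 0, as in the attack considered in [1].

### A. Monotone rules on arbitrary networks

Let $a(v)=-\log\mathbb P_0\{X_v=1\}$ in the attack-free run. Members of $O$ have $a(v)\ge z$.

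The interval $(\sqrt z,z)$ contains $I=\lceil\log z/(2\log(d+1))\rceil-1$ disjoint bands of the form $(x,(d+1)x]$. One of them contains $a(v)$ for at most $N/I$ agents. Fix this band. Call $v$ *weak* if $a(v)\le x$ and *strong* if $a(v)>(d+1)x$. All members of $O$ are strong.

For a strong agent $v$, let $\mathcal A_v$ be the event that her rule gives 1 when her weak neighbours show 1 and her other neighbours show 0. This event depends only on $S_v$.

Decisions are nondecreasing functions of independent variables. Harris's inequality [25], which states that increasing events in a product space are positively correlated, shows that all her weak neighbours decide 1 with $\mathbb P_0$-probability at least $e^{-dx}$. By monotonicity,

$$e^{-(d+1)x}>\mathbb P_0\{X_v=1\}\ge e^{-dx}\,\mathbb P_0(\mathcal A_v).$$

Hence $\mathbb P_1(\mathcal A_v)\le e^{U-x}\le e^{U-\sqrt z}$.

Let $B$ contain the agents in the band and the strong agents for whom $\mathcal A_v$ occurs. By monotonicity and induction along the decision order, every strong agent outside $B$ decides 0.

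Now let $W=1$. By Markov's inequality, with probability at least $3/4$,

$$|B|\le N/I+4Ne^{U-\sqrt z}.\tag{7}$$

With probability at least $1-2\varepsilon$, the event in (2) occurs for at most half of $O$. Choose signals for which both statements hold. Every member of $O$ is corrupted or wrong, so at least half of $O$ lies in $L(B)$. Thus $k\le2|B|$, and (7) gives $k=O(N/\log z)$. ■

### B. Arbitrary rules on layered networks

Group the layers into consecutive blocks of $s$ layers, and put $I=\lfloor\log z/(2s\log(d+1))\rfloor$. Some residue class of blocks modulo $I$ contains at most $N/I$ agents. Let $B$ be this class.

No observation can jump over a block. Under the attack, each honest decision therefore depends on at most $(d+1)^{sI}\le\sqrt z$ signals. Their joint likelihood ratio lies between $e^{-U\sqrt z}$ and $e^{U\sqrt z}$, so

$$\mathbb P_0\{X_v=1\}+\mathbb P_1\{X_v=0\}\ge e^{-U\sqrt z}>2\varepsilon .$$

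It follows that $L(B)=O$, and hence $k\le N/I$. ■

### C. The error exponent

The argument is a version of the known fact that adaptivity does not improve the Chernoff exponent [26]. Let $v\le\alpha N+1$ be the first member of $O$, and consider the attack-free run.

Given the earlier decisions, each $X_i$ is a one-bit quantization of $S_i$. Define a law $Q$ on $(X_1,\dots,X_v)$ by giving $X_i$ the Bernoulli parameter, between its two conditional parameters, that has equal divergence from both. That divergence is at most $C^*$.

For either $w$, the increments of $\log(Q/\mathbb P_w)$ are bounded by $U$ in absolute value and have conditional $Q$-mean at most $C^*$. By Azuma's inequality, both log-ratios are at most $vC^*+O(\sqrt v)$ with $Q$-probability at least $1/2$. Summing over decision sequences gives

$$2\varepsilon\ge\sum\min\{\mathbb P_0,\mathbb P_1\}\ge\tfrac12e^{-vC^*-O(\sqrt v)}.\qquad\blacksquare$$

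## VII. Concluding remarks

The results support the suggestion in [1] that cascades can be a resource for security. In the networks above, every gate ignores her own signal. The wiring makes these local cascades correct errors, and it confines the influence of each corrupted node.

The results also quantify the cost of accuracy. In monotone or layered schemes of bounded degree, a fixed error target is compatible with a constant fraction of corrupted nodes. Exponentially small error reduces the tolerable fraction to order $1/\log N$.

It remains open whether Theorem 2 holds for schemes that are neither monotone nor layered. Unbounded beliefs are not treated here. The construction is also probabilistic and its constants are large, so practical designs require further work.

## Appendix A: Properties of the random wiring

Fix $\eta=10^{-6}$ and $\zeta=10^{-7}$. Choose an integer $j\ge1$ with $16\sum_{\ell>j}\ell\lambda^{-\ell}\le\zeta/3$. Let $\Gamma$ be a finite group with elements $g_1,g_2,g_3$ for which distinct words of length at most $j$ have distinct products. The affine maps $x\mapsto4x+i$, modulo a prime larger than $4^j$, provide an example. The constant $A$ is chosen last.

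Level $t$ is a copy of $\Gamma\times\{1,\dots,m_t\}$, where

$$m_t=\left\lceil\frac M{(t+1)^2}+\frac MT\right\rceil,\qquad m=m_T .$$

The $i$-th child of a gate $(g,a)$ at level $t$ is the node $(gg_i,\psi_{t,g,i}(a))$ at the appropriate level. The maps $\psi_{t,g,i}$ are independent uniformly random injections.

Each node has at most one parent edge with each label $i$. For large $A$, the circuit has at most $4|\Gamma|M\le AM$ nodes.

### A. Thin subgraphs are sparse

**Lemma 3.** *There is an absolute $c_2>0$ such that, with probability $1-O(T^2/M)$, every subgraph with at most $c_2m$ nodes in each level has at most $1+\eta$ times as many edges as nodes.*

*Proof:* It suffices to consider connected subgraphs. A counterexample with $n$ nodes contains a rooted spanning tree and $\lfloor\eta n\rfloor+2$ further edges.

There are at most $4|\Gamma|M$ roots. Each node has six ports, given by a label and a direction, so the tree has at most $2^{6n}$ possible shapes. The further edges are specified by their parents and labels in at most $2^{3n}$ ways.

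Condition on the tree, and reveal the further edges one at a time. For $c_2\le1/2$, each lands in the tree with probability at most $2\min\{n/m,c_2\}$. Choose $c_2$ with $(2c_2)^\eta\le2^{-10}$. The failure probability is at most

$$4|\Gamma|M\sum_{n\ge1}2^{9n}(2n/m)^2(2c_2)^{\eta n-1}=O(M/m^2)=O(T^2/M).\qquad\blacksquare$$

### B. Explorations have few collisions

An *exploration* from a root $v$ at level $h$ maintains a set called the *frontier*, initially $\{v\}$. While the frontier contains a gate, it removes one of highest level, breaking ties by a fixed order. It treats this gate $u$ with one of four moves:

- the *regular* move adds $u_1$ and $u_2$;
- the two *detours* add $u_3$ and one primary child;
- a *drop* adds nothing.

Detours and drops are *irregular*. A *collision* occurs when an added child is already in the frontier, and its weight is the weight of that child.

An exploration is *admissible* if, for each $t$, at most $700\lambda^{h-t}$ nodes of level $t$ ever enter the frontier. It then treats at most $1700\lambda^{h-t}$ gates above level $t$.

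**Lemma 4.** *If $A$ is large, the following holds with probability $1-O(T/M)$. For every admissible exploration from every root, and every moment $\sigma$, the collisions after $\sigma$ have total weight at most $\zeta(\lambda^h+\Omega_\sigma)$. Here $\Omega_\sigma$ is the total weight of the gates treated irregularly after $\sigma$.*

*Proof:* Fix a root and a level $t<h$. Put

$$\ell=h-t,\qquad s=\lfloor1700\lambda^\ell\rfloor,\qquad\rho=6800\lambda^\ell/m_t,\qquad\kappa=\zeta/22500 .$$

For an absolute constant $c_3$ we have $\rho\le c_3\lambda^{\ell+t/2}/M$. Since $\lambda^{\ell+t}\le M/A$, for large $A$ this gives

$$\rho\le(c_3/A)\lambda^{-t/2}\le e^{-2},\qquad\rho\le(\lambda^\ell/M)^{1/2}.\tag{8}$$

Fix a sequence of $s$ moves, of which $i$ are irregular. Apply it until the moves run out or no gate above level $t$ remains, revealing edges only as they are used. At most $2s$ revealed edges enter level $t$. Each causes a collision with conditional probability at most $2s/(m_t-s)\le\rho$. The number $Z_t$ of collisions at level $t$ therefore satisfies

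$$\mathbb E\,\rho^{-Z_t/2}\le e^{2s\sqrt\rho},\qquad \mathbb P\{Z_t\ge\kappa i+y\}\le e^{2s\sqrt\rho}\rho^{(\kappa i+y)/2}.$$

Summing over all sequences of moves gives at most

$$e^{2s\sqrt\rho}(1+3\rho^{\kappa/2})^s\rho^{y/2}\le e^{5s\rho^{\kappa/2}}\rho^{y/2}.$$

For $y=5s\rho^{\kappa/2}+16\ell$, this is at most $\rho^{8\ell}$. Write $M=\lambda^{T^*}$, so that $1\le\ell\le T^*-1$. By (8),

$$\rho^{8\ell}\le\lambda^{-4\ell(T^*-\ell)}\le M^{-2}.$$

Take a union bound over roots and levels, padding shorter sequences with regular moves. With probability $1-O(T/M)$, every admissible exploration satisfies

$$Z_t\le\kappa I_t+8500\lambda^{h-t}(c_3/A)^{\kappa/2}\lambda^{-\kappa t/4}+16(h-t)\tag{9}$$

for all $t<h$, where $I_t$ counts its irregular moves above level $t$. Moreover $Z_t=0$ when $h-t\le j$, since a collision there would give two distinct words of length at most $j$ with the same product.

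Let $t^*$ be the highest level in the frontier at moment $\sigma$. Later collisions occur below $t^*$. Multiply (9) by $\lambda^t$ and sum over $t<\min\{t^*,h-j\}$. The third term contributes at most $\zeta\lambda^h/3$ by the choice of $j$. So does the second, for large $A$.

An irregularly treated gate $u$ contributes at most $3\kappa\min\{\omega(u),\lambda^{t^*}\}$ to the first term. Gates treated before $\sigma$ have level at least $t^*$, so there are at most $2500\lambda^{h-t^*}$ of them. The first term is therefore at most

$$3\kappa(\Omega_\sigma+2500\lambda^h)\le\zeta\Omega_\sigma+\zeta\lambda^h/3.\qquad\blacksquare$$

Since $T\le\log_\lambda M$ and $M\ge A$, some circuit satisfies both lemmas once $A$ is large. Fix such a circuit.

## Appendix B: Proof of Proposition 2

Given $B$, define the *deficit* $\delta(u)\in[0,1]$ recursively. Put $\delta=1$ on $B$, and $\delta=0$ on the other inputs. For a gate $u\notin B$, let

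$$x(u)=\frac{\delta(u_1)+\delta(u_2)}2+\frac{(\delta(u_3)-0.2)_+}{\sqrt2}.\tag{10}$$

Put $\delta(u)=x(u)$ if $x(u)\le0.99$, and $\delta(u)=1$ otherwise. A node is *dead* if $\delta=1$, and *live* otherwise.

Let $\mathcal F_v$ consist of the final frontiers of the admissible explorations from $v$. Such an exploration makes at most $1200\lambda^h$ moves and ends with at most $1200\lambda^h$ inputs. This gives the stated bounds on $\mathcal F_v$.

### A. Properties (ii) and (iii)

Define the *value* $V(u)=(1-\delta(u))\omega(u)$. A live node has $V(u)\ge\omega(u)/100$. By (3) and (10), a live gate satisfies

$$V(u_1)+V(u_2)\ge V(u),\qquad V(u_i)+V(u_3)\ge V(u)+\frac{\omega(u)}{16}\quad(i=1,2),\tag{11}$$

because $\frac{\sqrt2-1}{2}-\frac{0.2}{\sqrt2}>\frac1{16}$.

Let $\mathcal E$ be $B$-consistent and $v\in\mathcal E$. Explore from $v$, writing $\Phi$ for the total value of the frontier. Drop the current gate if it is dead, or if $\Phi>2\lambda^h$ just before its removal. Otherwise add two of its children that lie in $\mathcal E$. The frontier stays inside $\mathcal E$, and $\Phi$ never exceeds $4\lambda^h$.

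All level-$t$ nodes that ever enter the frontier are in it at one common moment. Hence at most $400\lambda^{h-t}$ of them are live. Every entering node other than the root is a child of a live one. The number entering at level $t<h$ is therefore at most

$$400\lambda^{h-t}(\lambda^{-1}+2\lambda^{-2})<700\lambda^{h-t},$$

so the exploration is admissible.

Let $\sigma$ be the moment just after the last drop of a live gate, or the start if there is none. Then $\Phi_\sigma\ge V(v)$. At that moment the frontier occupies at most three levels, so its weight is at most $2100\lambda^h$.

Let $\Delta$ be the total weight of the gates treated by detours after $\sigma$. By (3), only detours increase the weight of the frontier, and they add at most $\Delta$. The gates dropped after $\sigma$ thus weigh at most $2100\lambda^h+\Delta$, and $\Omega_\sigma\le2100\lambda^h+2\Delta$.

After $\sigma$ only gates of value zero are dropped, and each collision loses at most its weight in value. By (11) and Lemma 4, the final value is at least

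$$V(v)+\frac\Delta{16}-\zeta(2101\lambda^h+2\Delta)\ge V(v)-0.001\lambda^h.$$

For the final frontier $F$, this value equals $\omega(F\setminus B)$. If $v$ is live, then $V(v)\ge0.01\lambda^h$, which proves (iii). If $B=\varnothing$, then $V(v)=\lambda^h$, which proves (ii).

### B. Property (i)

Put $f=(\delta-0.01)_+$. We have $(\delta-0.2)_+\le(0.8/0.99)f$, and the rounding after (10) increases $(x-0.01)_+$ by a factor of at most $0.99/0.98$. Every gate outside $B$ therefore satisfies

$$f(u)\le\sum_{i=1}^3a_if(u_i),\qquad a=(0.51,\,0.51,\,0.58),\qquad\|a\|_2<0.93 .\tag{12}$$

The coefficients sum to more than one, but their squares do not. On a sparse graph this is enough.

*Claim.* Let $H$ be the set of nodes at levels at most $t$ with $f>0$. If $H$ has at most $c_2m$ nodes in each level, then $\|f\|\le450\sqrt{|B|}$, where $\|\cdot\|$ is the norm of $\ell^2(H)$.

To prove the claim, give each edge inside $H$ the cost $f(\text{child})^2$. The total cost is at most $3\|f\|^2$.

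By Lemma 3, any $e$ of these edges have at least $e/(1+\eta)$ endpoints. The fractional form of Hall's theorem gives a fractional matching of edges to their endpoints that covers each edge to extent $1/(1+\eta)$. A fractional bipartite matching is a mixture of matchings. Hence we can assign edges to endpoints, called their *owners*, so that no node owns two edges and the unowned edges cost at most $3\eta\|f\|^2$ in total.

For $u\in H$, split the sum in (12) as $f_1(u)+f_2(u)+f_3(u)$, according to whether the edge is owned by $u$, is owned by the child, or is unowned. For inputs all three terms are zero. Thus

$$f\le\mathbf 1_B+f_1+f_2+f_3\quad\text{on }H.$$

Let $R$ be the set of nodes that own an edge to a parent. Then $f_1=0$ on $R$, and

$$\|f_1\|\le0.93\|f\|,\qquad\|f_2\|\le0.93\|f\mathbf 1_R\|,\qquad\|f_3\|\le\sqrt{3\eta}\,\|f\| .$$

The first bound holds because each $f_1(u)$ has at most one term, and each node has at most one parent edge of each label. The other two follow from the Cauchy–Schwarz inequality at each gate, using for $f_2$ that each member of $R$ owns just one edge.

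Write $\xi=\sqrt{|B|}+\sqrt{3\eta}\,\|f\|$. Restricting to $R$ gives $\|f\mathbf 1_R\|\le0.93\|f\mathbf 1_R\|+\xi$, so $\|f\mathbf 1_R\|\le15\xi$. On all of $H$ we then obtain $\|f\|\le0.93\|f\|+15\xi$, so $\|f\|\le225\xi$. Since $225\sqrt{3\eta}<1/2$, the claim follows.

Call a node *heavy* if $\delta>0.2$. Whenever the claim applies, at most $C_1|B|$ nodes at levels up to $t$ are heavy, where $C_1=(450/0.19)^2$.

Assume now that

$$100(1+3C_1)|B|\le c_2m .\tag{13}$$

We verify the hypothesis of the claim by induction on $t$. It is clear for $t\le1$. Call a node *exceptional* if it is in $B$ or has a heavy child. If the hypothesis holds up to level $t-1$, there are at most $(1+3C_1)|B|$ exceptional nodes up to level $t$.

Every other gate has $\delta(u)=(\delta(u_1)+\delta(u_2))/2$. Both primary-child maps are injective. The total deficit at a level therefore exceeds the total two levels below by at most the number of exceptional nodes at that level. So the total deficit at level $t$ is at most $(1+3C_1)|B|$. By (13), at most $c_2m$ nodes there have $\delta>0.01$, which completes the induction.

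Under (13), at most $C_1|B|$ nodes are dead. If (13) fails, the whole top level has only $|\Gamma|m=O(|B|)$ nodes. The constants in these bounds do not depend on $A$, so (i) holds for large $A$. ■

## Appendix C: Proof of Lemma 2

Each branch has at most $n/(4D)$ inputs and uses at most $n/2$ sensors. Also $D\lambda^T\ge n/(6A^2)$. Fill the groups of each branch by sampling sensors uniformly without replacement, independently across branches. Below, "with high probability" refers to $n\to\infty$.

### A. A sampling estimate

Fix a margin $\gamma'>0$ and a vector $y$ that is $\gamma'$-clear for 0. Say that $y$ *misleads* a branch if some set of its inputs, of weight at least $0.009\lambda^T$, observes entries of $y$ with overall mean at least $\theta-\gamma'/2$. Use the mirror definition when $y$ is $\gamma'$-clear for 1.

Such a set of inputs observes at least $n/(700A^2)$ sensors. Hoeffding's inequality for sampling without replacement [27] bounds the probability that a sample of size $g$ exceeds the population mean by $x$ by $e^{-2gx^2}$. Put $r(\gamma')=\lceil1500A^2/\gamma'^2\rceil$. For large $D$, a given branch is misled with probability at most

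$$2^{n/(4D)}\exp\!\left(-\frac{\gamma'^2n}{1400A^2}\right)\le e^{-n/r(\gamma')}.\tag{14}$$

For fixed $K$, the probability that some $\gamma'$-clear vector misleads $r(\gamma')$ branches is at most $2^nK^{r(\gamma')}e^{-n}$, which tends to zero.

Take $D$ also large enough that $b/(\chi D)\le\gamma'/2$. Suppose that $y$ is $\gamma'$-clear for $w$ and does not mislead a branch. By (4), the inputs of that branch deciding $1-w$ weigh less than $0.009\lambda^T$. By Proposition 2(ii), all its top nodes then decide $w$ in the absence of attacks.

Taking $r=r(\gamma)$ proves (a).

### B. The collectors' likelihood ratios

Put $\vartheta=1-2^{-r}$. Choose a small $\gamma_1>0$ and a number $C'<C$ such that

$$\vartheta(\theta+2\gamma_1)+(1-\vartheta)p_0<\theta-2\gamma_1,\qquad \vartheta\,\mathrm{KL}(\theta+2\gamma_1\|p_0)<C',\tag{15}$$

and such that the mirror inequalities hold for state 1. Next choose $\gamma_2$ with $C(\gamma_2)>C'$, and put $K=r+r(\gamma_2)$. Take $D$ large enough for all three margins $\gamma,\gamma_1,\gamma_2$.

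We prove (b) for $w=0$; the other case is symmetric. Fix a set $J$ of fewer than $r$ branches. Consider the pattern in which exactly the branches in $J$ show 1.

In state 1, this pattern requires more than $r(\gamma_2)$ branches to err. The sensors' decisions then cannot be $\gamma_2$-clear for 1, so the pattern has $\mathbb P_1$-probability at most $e^{-nC(\gamma_2)}$.

For a lower bound in state 0, let $\Sigma$ be the set of sensors used by the branches in $J$. The expected fraction outside $\Sigma$ is at least $2^{-(r-1)}$. Applying Hoeffding's inequality to these branches in turn gives $|\Sigma|\le\vartheta n$ with high probability.

Let $Q$ be the product law with parameter $\theta+2\gamma_1$ on $\Sigma$ and $p_0$ elsewhere, and draw $y$ from $Q$.

- By (15), $y$ is $\gamma_1$-clear for 0 with high probability. It is independent of the groups of the branches outside $J$. By (14), all their top nodes decide 0 with high probability.
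- On $\Sigma$, the vector $y$ can be coupled to agree with an i.i.d. Bernoulli$(\theta+2\gamma_1)$ vector independent of all the groups. That vector is $\gamma_1$-clear for 1 with high probability. By (14), all top nodes of the branches in $J$ decide 1 with high probability.

Let $\mathcal Y$ be the set of vectors that force the pattern at every collector. By Markov's inequality, $Q(\mathcal Y)\ge3/4$ with high probability over the choice of groups.

Under $Q$, the quantity $\log(Q/\mathbb P_0)$ is a sum of at most $\vartheta n$ bounded i.i.d. terms. By (15), it is at most $nC'$ with probability at least $3/4$ for large $n$. Hence

$$\mathbb P_0(\mathcal Y)\ge\tfrac12e^{-nC'}.$$

The pattern therefore has log-likelihood ratio at most $\log2-n(C(\gamma_2)-C')$, which is below $-b$ for large $n$. A collector who sees it decides 0.

There are boundedly many pairs $(J,w)$, so one choice of groups satisfies all the requirements. ■
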